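# The Minimum Sample Size of Generalized Canonical Correlation Analysis for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any fixed number of high-dimensional datasets whose nuisance coordinates may be correlated with full rank, we determine the exact ratio of sample size to dimension at which Generalized Canonical Correlation Analysis (GCCA) can find a shared signal. Above this level an explicitly weighted GCCA succeeds. Below it, every GCCA criterion can be asymptotically optimized without the signal. When the required sample size exceeds the total dimension, the level is also the minimax threshold of all procedures over bounded-rank perturbations of the nuisance. For exchangeable datasets we obtain the level and the limiting accuracy of ordinary GCCA in closed form.

## 1. Introduction

Datasets that describe the same objects usually share much more than the information of interest. Two versions of an article have a topic in common, but also length, style and vocabulary. Such nuisance correlations can occupy a fixed fraction of all directions, and they can be as strong as the signal. Whether another dataset is worth using then depends on how many matched observations are available.

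Let $X$ be a feature vector with class label $Y$, and let $Z_1,\dots,Z_S$ be auxiliary features that are observed only during training. From $n$ unlabeled observations one derives a projection $A$, and afterwards classifies with $A^\top X$. Canonical Correlation Analysis (CCA) derives $A$ from one auxiliary feature, and GCCA [1] derives it from several.

Shen, Sun, Tang and Priebe [2] split each dataset into signal and nuisance coordinates, allowed the nuisance to be correlated across datasets, and gave conditions under which GCCA improves on CCA. Their theorems concern population covariances. They asked for the minimum ratio of sample size to dimension at which the improvement appears in data.

We study the sharp form of this question. How many observations are needed for a learned projection to keep a non-vanishing correlation with the signal? Which GCCA criterion needs the fewest? Could a different method need fewer? Our answers all involve one number $\nu^*$, which is computed from the first two derivatives of a log-determinant of the nuisance covariance.

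Section 2 describes the model and Section 3 states the results. Section 4 discusses earlier work and the scope of the theorems. Section 5 evaluates the level in examples, including the simulation model of [2]. The proofs are in Section 6.

## 2. Preliminaries

Put $Z_0=X$ and $k=S+1$. After an invertible linear transformation of each dataset, assume that $Z_s$ has identity covariance and
$$
Z_s=(U_s,W_s)\in\mathbb R^{r}\times\mathbb R^{m_s},\qquad s=0,\dots,S. \tag{1}
$$
The signal $U=(U_0,\dots,U_S)$ has covariance $R$. The law of $(U,Y)$ is fixed and otherwise arbitrary. The nuisance $W=(W_0,\dots,W_S)$ is $N(0,\Sigma)$ and independent of $(U,Y)$. As in the proofs of [2], we ignore centering and identify covariances with second moments.

With $m=m_0\to\infty$, we assume
$$
m_s/m\to\kappa_s\in(0,\infty),\qquad n/m\to\nu\in(\max_s\kappa_s,\infty),
$$
and write $\kappa=\sum_s\kappa_s$. "With high probability" means with probability tending to one.

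A *tuple* $a=(A_0,\dots,A_S)$ consists of one matrix with $d$ columns for each dataset. We regard it as a vector with the Frobenius norm, and put $p=kd$. For tuples on the nuisance coordinates, let
$$
B(a)=\Sigma^{1/2}\operatorname{diag}(A_0,\dots,A_S),\qquad Q(a)=B(a)^\top B(a).
$$
Thus $Q(a)$ is the covariance of the $p$ projected variates. Define a linear map $Q[\cdot]$ and its adjoint $\Phi$ by
$$
Q[ab^\top]=B(a)^\top B(b),\qquad a^\top\Phi(\Omega)b=\langle\Omega,B(a)^\top B(b)\rangle .
$$
For $d=1$, $\Phi(\Omega)$ is the block matrix $(\Omega_{st}\Sigma_{st})$.

**Assumption 1.** For every $d$ and every symmetric $p\times p$ matrix $\Omega$, the spectral distribution of $\Phi(\Omega)$ converges, and its smallest eigenvalue converges to the lower end of the limiting support.

The assumption does not restrict the rank of the cross-covariances. It holds, for example, when $W$ consists of independent copies of an arbitrary fixed Gaussian vector.

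We also use a larger model, in which the signal need not be uncorrelated with the other coordinates. A *bounded perturbation* of $\Sigma$ is a covariance $\tilde\Sigma$ on the same datasets, with boundedly many coordinates possibly added, such that

- $\tilde\Sigma-(0\oplus\Sigma)$ has bounded rank, and
- the eigenvalues of the blocks $\tilde\Sigma_{ss}$ stay in a compact subset of $(0,\infty)$.

The signal variates are then the projections given by some tuple $u$ with $d=r$. Model (1) is the case $\tilde\Sigma=R\oplus\Sigma$. We write $\tilde B,\tilde Q,\tilde\Phi$ for the maps defined by $\tilde\Sigma$, and $\hat Q,\hat\Phi$ for those defined by the sample covariance. Outside model (1), the observations are Gaussian.

**Definition 1.** A *GCCA criterion* is a continuous function of $\hat Q(a)$. *Weighted GCCA* with a symmetric weight matrix $J$ minimizes $\operatorname{tr}(J\hat Q(a))$ subject to $\operatorname{tr}\hat Q(a)=1$. Its successive solutions are the lowest generalized eigenvectors of $(\hat\Phi(J),\hat\Phi(I))$.

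The five criteria of [1] and the sums of powers of correlations in [2] are GCCA criteria. All these methods are equivariant, so they need not know the transformations behind (1).

## 3. Main Results

**Definition 2.** Let $\mathcal O$ be the set of symmetric $\Omega$ with $\lim\lambda_{\min}(\Phi(\Omega))>0$. For $\Omega\in\mathcal O$, put
$$
G=\lim\tfrac1m Q[\Phi(\Omega)^{-1}],\qquad 
\mathcal T(\Delta)=\lim\tfrac1m Q[\Phi(\Omega)^{-1}\Phi(\Delta)\Phi(\Omega)^{-1}].
$$
Let $\alpha(\Omega)$ be the spectral radius of $\Delta\mapsto\mathcal T(\Omega\Delta\Omega)$, let $\gamma(\Omega)=\lambda_{\max}(G\Omega)$, and let $\ell(\Omega)=\max\{\alpha(\Omega),\gamma(\Omega)\}$. The *minimum level* is
$$
\nu^*=\inf\{\ell(\Omega):\ \Omega\in\mathcal O\text{ of size }kr,\ \operatorname{tr}(\Omega R)<0\},\qquad\inf\emptyset=\infty. \tag{2}
$$

On symmetric matrices, $G$ and $-\mathcal T$ are the gradient and the Hessian of $\lim m^{-1}\log\det\Phi(\Omega)$. The constraints in (2) say that the population criterion $\Omega$ separates the signal from the nuisance. The number $\ell(\Omega)$ is the price of that separation in observations.

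We call $\Omega\in\mathcal O$ *admissible* if $\ell(\Omega)<\nu$. For admissible $\Omega$, define
$$
g=G/\nu,\qquad \mathcal S(\Delta)=\mathcal T(\Omega\Delta\Omega)/\nu,\qquad J(\Omega)=\Omega(I-g\Omega)^{-1}. \tag{3}
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\nu>\nu^*$, take an admissible $\Omega$ with $\operatorname{tr}(\Omega R)<0$. There is $\varepsilon>0$ such that the following holds for every bounded perturbation and every signal tuple with $\|\tilde Q(u)-R\|\le\varepsilon$, and in particular in model (1). Take the first $L$ solutions of weighted GCCA with weights $J(\Omega)$, where $L$ depends only on $k$, $r$ and the rank bound. The largest absolute population correlation between their variates and the signal variates is bounded away from zero in probability.*

*(b) If $\nu<\nu^*$, then in model (1), for every $d$,*
$$
\sup_a\ \inf_{a^\circ}\ \|\hat Q(a)-\hat Q(a^\circ)\|\to0\quad\text{in probability}.
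$$
*Here both tuples are normalized by $\operatorname{tr}\hat Q=1$, and $a^\circ$ puts zero weight on $U$.*

*(c) Suppose $\nu<\nu^*$ and $\kappa<\nu^*$. For every $\varepsilon>0$ there are a random bounded perturbation $\tilde\Sigma$ and a random signal tuple $u$, with $\|\tilde Q(u)-R\|\le\varepsilon$ with high probability, that have the following property. For every linear feature of $(Z_0,\dots,Z_S)$ learned from $n$ observations, the population correlation with each signal variate tends to zero in probability. This holds even if the procedure knows $\Sigma$ and the law of $(\tilde\Sigma,u)$.*

By (b), below $\nu^*$ every GCCA criterion has asymptotically optimal projections that are independent of $Y$. By (c), no other method does better over the class treated in (a): if $Y$ is generated from the signal variates, every learned projection of fixed dimension is asymptotically useless for classification.

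The theorem also measures the value of a dataset. If a dataset of relative dimension $\kappa_{S+1}$ is added, the new level is at most $\max\{\nu^*,\kappa_{S+1}\}$, by Lemma 1(3) applied to $\Omega\oplus\varepsilon I$. When $\nu$ lies strictly between the new level and the old one, the added dataset turns failure into success.

Above the level we can compute the quality of the projection of $X$ itself. Let $\circ$ denote the entrywise product.

**Theorem 2.** *Consider model (1) under Assumption 1, with $r=d=1$. Let $\Omega$ be admissible, and suppose $\Omega\circ R\succeq0$ has kernel spanned by a vector $\mu$ with $\mu_0\ne0$. Then weighted GCCA with weights $J(\Omega)$ satisfies*
$$
\operatorname{Corr}^2(\hat A_0^\top X,U_0)\to q=\frac{\mu_0^2}{\big[(1-\mathcal S)^{-1}(R\circ\mu\mu^\top)\big]_{00}}>0
$$
*in probability. If $\nu>\nu^*$ and $R_{0s}\neq0$ for all $s$, such an $\Omega$ exists.*

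Up to sign and scale, the projected feature therefore behaves like $\sqrt q\,U_0+\sqrt{1-q}\,N$, with $N$ an independent standard normal. For two equally likely classes with $U_0\mid Y\sim N(\pm\delta,1-\delta^2)$, its optimal classification error tends to $P\{N>\delta\sqrt{q/(1-\delta^2q)}\}$.

For exchangeable datasets no weighting is needed, and the condition $\kappa<\nu^*$ can be dropped.

**Corollary 1.** *Let $r=d=1$ and $m_s=m$. For $s\ne t$, let $R_{st}=\sigma$ and $\Sigma_{st}=\tau I_m$, where $0\le\tau<\sigma<1$. Put*
$$
\mathsf P=\tau I+\frac{1-\tau}{k}\begin{pmatrix}1&1\\S&S\end{pmatrix},\qquad
\mathsf M=\mathsf P\begin{pmatrix}S(\sigma-\tau)&0\\0&S\sigma+\tau\end{pmatrix}^{-2}\mathsf P\begin{pmatrix}S(1-\sigma)&0\\0&1+S\sigma\end{pmatrix}^{2}.
$$
*Then $\nu^*$ is the spectral radius of $\mathsf M$, and the conclusion of Theorem 1(c) holds for every $\nu<\nu^*$.*

*Ordinary sum-of-correlations GCCA attains this level. Its squared correlation with $U_0$ tends to $0$ if $1+1/S<\nu<\nu^*$. If $\nu>\nu^*$, it tends to*
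$$
q=k\Big/\Big[(1,1)\,(I-\mathsf M/\nu)^{-1}\binom{1+S\sigma}{S(1-\sigma)}\Big].
$$
*Finally, $\nu^*$ is nonincreasing in $S$, and*
$$
\lim_{S\to\infty}\nu^*=\max\Big\{1,\ \frac{\tau^2(1-\sigma)^2}{(\sigma-\tau)^2}\Big\}. \tag{4}
$$

So additional datasets can replace observations only up to a point. Correlated nuisance creates a floor, which can be arbitrarily high, and no number of datasets removes it.

## 4. Discussions

For two datasets with a cross-covariance of finite rank, the transition of sample CCA was found by Bao, Hu, Pan and Zhou [3], and Bykhovskaya and Gorin [4] described the canonical variates. When $S=r=1$ and $\Sigma=I$, formula (2) reduces to their threshold
$$
R_{01}^4\,(\nu/\kappa_0-1)(\nu/\kappa_1-1)=1.
$$
Outlying canonical correlations of two datasets have also been studied through noncentral Fisher matrices [5]. Du, Hu and Lepsveridze [6] found the information-theoretic threshold for two datasets with identity covariances and one correlated direction. Yang, Sen and Lu [7] treated any number of views in a spiked Wigner model.

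In [3, 4, 6, 7] the nuisance is independent across datasets. This excludes the situation that motivates [2], where a third dataset serves to tell shared signal from shared nuisance. To our knowledge, neither the level (2) nor a matching lower bound was known for three or more datasets with correlated nuisance of full rank.

Several ideas in the proofs come from elsewhere. Lemma 2 rests on the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel [8] and on a Fock space computation in the spirit of Lehner [9]. Lemma 4(i) is a relative of the edge formulas in [9, 10]. The expression in Lemma 2 has the form of Gordon's Gaussian comparison, for which matrix versions appear in [11, 12]. Lemma 3 uses Bolthausen's conditioning technique [13]. The prior in Theorem 1(c) is a form of quiet planting [14, 15].

The results have three limitations. The nuisance is Gaussian. Outside the exchangeable case, the weights $J(\Omega)$ depend on $R$ and $\Sigma$. Finally, part (c) concerns the class of bounded perturbations. For the narrower model (1), the converse we prove is part (b), which concerns GCCA criteria.

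## 5. Numerical Examples

The following values of $\nu^*$ come from Corollary 1 with $\sigma=0.5$. They are evaluations of the formula, and no simulation is involved.

| nuisance correlation | $S=1$ (CCA) | $S=2$ | $S=4$ | $S\to\infty$ |
|---|---|---|---|---|
| $\tau=0$ | 5 | 3 | 2 | 1 |
| $\tau=0.25$ | 8.13 | 4.37 | 2.64 | 1 |
| $\tau=0.4$ | 33.56 | 17.89 | 10.66 | 4 |

In the main simulation of [2], $\Sigma=R_W\otimes I_m$. The entries $(01,02,12)$ of $R_W$ are $(0.5,\,0.5,\,0)$. The signal covariance is $R_U\otimes I_3$, with corresponding entries $(0.5/\sqrt{1.01},\,0.5/\sqrt{1.01},\,26/101)$. By Lemma 1(3), its level equals that of $R_U$.

With one auxiliary feature the signal correlation is below $0.5$, so $\nu^*=\infty$. With both, weights concentrated on $(Z_1,Z_2)$ give $\nu^*\le1+(101/26)^2$.

For a lower bound, take $\rho=\mathbf 1\mathbf 1^\top\otimes I_m$ in (5) below. This gives $\alpha(\Omega)\ge\operatorname{tr}[(\Omega R_W)^2]/(\operatorname{tr}\Omega R_W)^2$. Every $\Omega$ in (2) satisfies $0<\operatorname{tr}\Omega R_W\le\operatorname{tr}\Omega(R_W-tR_U)$ for $t\ge0$. Cauchy–Schwarz then yields
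$$
\nu^*\ge\|I-tR_W^{-1/2}R_UR_W^{-1/2}\|_F^{-2}.
$$
Optimizing over $t$, we obtain $4.06<\nu^*<16.1$.

The experiments of [2] suggested that a level of at most $1$ suffices for GCCA to beat CCA more often than not. For a GCCA criterion to single out the signal in high dimension, the level must exceed $4$.

## 6. Proofs

We may take $U$ Gaussian. Indeed, rotate $\mathbb R^n$ so that the polar factor of the whitened signal data becomes a fixed frame. The nuisance data keep their law, and the sample covariance of $U$ tends to $R$. Hence the full sample covariance is within $o_P(1)$, in operator norm, of a matrix whose law depends only on $R$ and $\Sigma$. All arguments below tolerate such an error.

Since $\nu>\max_s\kappa_s$, the eigenvalues of $\hat\Phi(I)$ are bounded above and away from zero with high probability. In particular, normalized tuples are bounded.

### 6.1. Properties of the level

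The maps $Q[\cdot]$, $\Phi$, $\mathcal T$ and $\mathcal S$ are completely positive. The spectral radius of such a map $\mathcal L$ on $p\times p$ matrices is $\lim_j\|\mathcal L^j(I)\|^{1/j}$. By the Perron–Frobenius theorem for cones, it is an eigenvalue with a positive semidefinite eigenvector.

**Lemma 1.**

1. *$G$ and $\mathcal T$ exist and are smooth on the open set $\mathcal O$. Moreover $G\succ0$, $\mathcal T$ is self-adjoint, $\mathcal T(\Omega)=G$, $\operatorname{tr}(G\Omega)=\kappa d$, and*
$$
\alpha(\Omega)=\lim\frac1m\max_{\rho=\rho^\top\neq0}\frac{\operatorname{tr}[(\Omega Q[\rho])^2]}{\operatorname{tr}[(\Phi(\Omega)\rho)^2]}. \tag{5}
$$
2. *$\gamma(\Omega)^2\le\kappa\,\alpha(\Omega)$.*
3. *$\ell(\Omega_1\oplus\Omega_2)=\max_i\ell(\Omega_i)$, whether the sum adjoins columns or datasets. If $K$ is block diagonal over the datasets and has full row rank, then $\ell(K\Omega K^\top)\le\ell(\Omega)$.*
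4. *The map $\Omega\mapsto J(\Omega)$ is a local diffeomorphism on the open set of admissible matrices.*

*Proof.* (1) The functions $m^{-1}\log\det\Phi(\Omega)$ converge on $\mathcal O$, and are analytic and locally bounded on a complex neighborhood. By Vitali's theorem all their derivatives converge. For nonsymmetric $\Delta$, apply this to $\Omega\oplus\Omega$. The identities follow from the definitions. We have $G\succ0$ because $\Phi(\Omega)$ is bounded and $Q[I]=\operatorname{diag}(m_sI_d)$.

Write $\Phi=\Phi(\Omega)$ and $\mathcal L(\rho)=m^{-1/2}Q[\Phi^{-1/2}\rho\Phi^{-1/2}]$. The expression under the limit in (5) is the largest eigenvalue of $\rho\mapsto\mathcal L^*(\Omega\mathcal L(\rho)\Omega)$. Since $\mathcal L\mathcal L^*\to\mathcal T$, it tends to $\alpha(\Omega)$.

(2) Let $B_w$ be the map $a\mapsto B(a)w$. The square matrix $B_x\Phi^{-1}B_w^\top$ has size $\sum_s m_s$. Comparing its Frobenius norm with its trace gives
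$$
x^\top\mathcal T(ww^\top)x=\lim\tfrac1m\|B_x\Phi^{-1}B_w^\top\|_F^2\ge(x^\top Gw)^2/\kappa .
$$
If $G\Omega w=\gamma w$, it follows that $\mathcal T(\Omega ww^\top\Omega)\succeq(\gamma^2/\kappa)ww^\top$.

(3) For a direct sum, $G$ and the iterates of $\Delta\mapsto\mathcal T(\Omega\Delta\Omega)$ at $I$ are block diagonal. For the second claim let $\iota(a)=aK$, so that $\Phi(K\Omega K^\top)=\iota^\top\Phi\iota$. Restricting (5) to matrices $\iota\rho\iota^\top$ shows that $\alpha$ does not increase. Also $\iota(\iota^\top\Phi\iota)^{-1}\iota^\top\preceq\Phi^{-1}$. Hence $K^\top G(K\Omega K^\top)K\preceq G(\Omega)$, and $\gamma$ does not increase.

(4) Since $dG=-\mathcal T(d\Omega)$,
$$
dJ=(I-\Omega g)^{-1}\,[(1-\mathcal S^*)(d\Omega)]\,(I-g\Omega)^{-1}.
$$
This is invertible because $\mathcal S$ has spectral radius less than one. ∎

Let $\mathcal N$ be the convex cone generated by the matrices $\lim m^{-1}Q[\varphi(\Phi(\Omega))]$, with $\Omega$ symmetric and $\varphi\ge0$ continuous. These limits exist, as one sees by differentiating the convergent polynomials $m^{-1}\operatorname{tr}\Phi(\Omega)^j$. Assumption 1 gives
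$$
\inf\{\operatorname{tr}(\Omega R_1):R_1\in\mathcal N,\ \operatorname{tr}R_1=1\}=\lim\lambda_{\min}(\Phi(\Omega)). \tag{6}
$$
By separation, the closure of $\mathcal N$ contains every limit point of $Q[\rho]$ with $\rho\succeq0$ of bounded trace.

### 6.2. Attainable sample covariances

In this subsection the covariance is any $M\times M$ matrix of bounded norm with $M=O(n)$, and we omit tildes. Tuples may be restricted to a deterministic subspace. We have $\hat Q(a)=B(a)^\top D^\top DB(a)/n$, where $D$ is an $n\times M$ standard Gaussian matrix. Let $F(a)$ be a list of a fixed number of deterministic quadratic forms of bounded norm, including $|a|^2$ and the entries of $Q(a)$.

A *strategy* $(a,H,C)$ consists of an $h\times M$ standard Gaussian matrix $H$, a tuple $a$ jointly Gaussian with $H$, and a deterministic $h\times p$ matrix $C$ with $C^\top C=\mathbb EQ(a)$. Its *value* is
$$
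\big((C+\Xi)^\top(C+\Xi),\ \mathbb EF(a)\big),\qquad\text{where }\ \Xi=n^{-1/2}\,\mathbb E[HB(a)].
$$
We use three elementary facts.

- One can take $h\le2p$, by projecting $\mathbb R^h$ onto the span of the columns of $C$ and $\Xi$.
- The values of centered strategies with $\mathbb E|a|^2\le1$ form a bounded convex set $\mathcal D$. For convexity, take $\sqrt t\,a_1+\sqrt{1-t}\,a_2$ for independent strategies and stack their rows.
- A component of $a$ confined to a deterministic subspace of bounded dimension contributes $O(n^{-1/2})$ to $\Xi$.

**Lemma 2.** $\sup_{|a|\le1}\operatorname{dist}\big((\hat Q(a),F(a)),\mathcal D\big)\to0$ *in probability.*

*Proof.* We use the following consequence of [8, Theorem 2.1]. Let $\mathbf X=\mathbf A_0+\sum_i x_i\mathbf A_i$ be self-adjoint of size $O(n)$, with independent standard normal $x_i$. Suppose $\|\sum_{i\ge1}\mathbf A_i^2\|=O(1)$, and that the covariance matrix of the entries of $\mathbf X$ has norm $O(1/n)$. Then the spectrum of $\mathbf X$ lies within $o_P(1)$ of that of $\mathbf X_{\rm free}$, in which the $x_i$ are replaced by free semicircular variables.

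By convexity and a finite net of linear functionals, it suffices to bound from below one form $a^\top F_0a+\operatorname{tr}(J\hat Q(a))$, where $F_0$ is a combination of the listed forms and $J$ is invertible. Put $\mathcal Ga=DB(a)/\sqrt n$. The form has matrix $F_0+\mathcal G^\top(I\otimes J)\mathcal G$. Let $\lambda$ be the bottom of the spectrum of its free version, and consider
$$
\mathbf X(z)=\begin{pmatrix}F_0-z&\mathcal G^\top\\ \mathcal G&-I\otimes J^{-1}\end{pmatrix}.
$$
This matrix satisfies the hypotheses above. By Schur complements, $\mathbf X_{\rm free}(z)$ has a uniformly bounded inverse for bounded $z\le\lambda-\varepsilon$. A finite net in $z$ shows that, with high probability, $\mathbf X(z)$ is invertible for all such $z$. The form is bounded with high probability, so its smallest eigenvalue is at least $\lambda-\varepsilon$.

It remains to show that each unit vector $a$ of the free model gives the value of a strategy. On the real full Fock space, the semicircular variables are $l_{ij}+l_{ij}^*$, where $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}$. Column $\beta$ of $\mathcal G_{\rm free}a$ equals $c_\beta+\xi_\beta$, with
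$$
c_\beta=n^{-1/2}\sum_{i,j}e_i\otimes l_{ij}B(a)_{j\beta},\qquad 
\xi_\beta=n^{-1/2}\sum_{i,j}e_i\otimes l^*_{ij}B(a)_{j\beta}.
$$
The $c_\beta$ have the same Gram matrix as the columns of $B(a)$. Choose an orthonormal basis $y_t=\sum_ie_i\otimes y_{ti}$ of the span of all the $c_\beta$ and $\xi_\beta$. Put $C_{t\beta}=\langle y_t,c_\beta\rangle$ and $H_{tj}=\sum_il_{ij}y_{ti}$. Then the $H_{tj}$ are orthonormal, and
$$
\langle y_t,\xi_\beta\rangle=n^{-1/2}\sum_j\langle H_{tj},B(a)_{j\beta}\rangle .
$$
An isometry from the Fock space into a space of centered Gaussian variables turns $(a,H,C)$ into the required strategy. ∎

Call a sequence of strategies *diffuse* if $\mathbb E|a|^2$ is bounded and $\|\operatorname{Cov}a\|\to0$. The mean of $a$ need not vanish.

**Lemma 3.** *For every diffuse sequence of strategies there are random tuples $\hat a$ such that $(\hat Q(\hat a),F(\hat a))$ differs from the value by $o_P(1)$.*

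*Proof.* Passing to subsequences, assume that all deterministic quantities of fixed size converge, and replace $C$, $Q=C^\top C$ and $\Xi$ by their limits.

Write $a=a_*+T(H)$, with $T$ linear and $a_*$ independent of $H$. Then $\|T\|\to0$ and $\|\operatorname{Cov}a_*\|\to0$. If $H'$ is standard Gaussian with boundedly many rows and $K$ is bounded, Chebyshev's inequality gives
$$
F(T(K^\top H'))=\mathcal U_F(K^\top K)+o_P(1),\qquad n^{-1/2}H'B(T(K^\top H'))=K\Xi+o_P(1), \tag{7}
$$
where $\mathcal U_F$ is linear. Also, $T(K^\top H')$ is asymptotically orthogonal to any bounded vector independent of $H'$. Let $\mathcal U$ be the part of $\mathcal U_F$ belonging to $Q(a)$. It is a positive map, and $Q=Q_*+\mathcal U(I)$ with $Q_*=\lim\mathbb EQ(a_*)$.

Fix $\delta\in(0,1)$ and put $\Theta=(1-\delta)Q^\dagger C^\top$, where $\dagger$ is the pseudoinverse. Then $\Theta^\top Q=(1-\delta)C$ and $\Theta^\top Q\Theta\preceq(1-\delta)^2I$. Choose a deterministic $n\times h$ matrix $y_0$ with Gram matrix $I-\Theta^\top Q\Theta$, and put $z_{-1}=y_0$.

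For $t=0,\dots,L$, proceed as follows. Let $O_t$ be an orthonormal basis of the column space of $z_{t-1}$, and write $y_t=O_tK_t$. Let $P_t$ project onto the span of the columns of $b_0,\dots,b_{t-1}$, with $P_0=0$. With independent copies $D_t$ of $D$, and $a_*$ independent of all these matrices, set
$$
\begin{aligned}
H_t&=O_t^\top\big(D(I-P_t)+D_tP_t\big), & a_t&=T(K_t^\top H_t)+1_{\{t=0\}}a_*,\\
b_t&=(I-P_t)B(a_t), & z_t&=\Big(I-\sum_{j\le t}O_jO_j^\top\Big)Db_t/\sqrt n,
\end{aligned}
$$
and $y_{t+1}=z_t\Theta$.

Each step reveals $O_t^\top D$ and then $Db_t$. The unrevealed block of $D$ remains standard Gaussian. So $H_t$ is standard Gaussian given the past, and $z_t^\top z_t=b_t^\top b_t+o_P(1)$.

By asymptotic orthogonality, the following are all $o_P(1)$: $P_tB(a_t)$, the cross terms of $F$ between different $a_t$, and $O_j^\top Db_t/\sqrt n$ for $j<t$. Since $O_t^\top Db_t=H_tb_t$, equation (7) yields
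$$
DB(a_t)/\sqrt n=z_t+y_t\Xi+o_P(1).
$$

Let $\Gamma_t=\lim y_t^\top y_t$ and $\mathcal M(\Gamma)=\Theta^\top\mathcal U(\Gamma)\Theta$. Then
$$
\Gamma_{t+1}=\mathcal M(\Gamma_t)+1_{\{t=0\}}\Theta^\top Q_*\Theta .
$$
By induction, $I-\sum_{t\le L}\Gamma_t=\mathcal M^L(\Theta^\top Q\Theta)$. This tends to zero as $L\to\infty$, because $\mathcal M(I)\preceq(1-\delta)^2I$.

Let $\hat a,y,z$ be the sums of $a_t,y_t,z_t$ over $0\le t\le L$. The $z_t$ are mutually orthogonal and orthogonal to $y_0$. Letting $n\to\infty$ and then $L\to\infty$, we get
$$
F(\hat a)-\mathbb EF(a)\to0,\qquad y^\top y\to I,\qquad z^\top z\to Q,\qquad y^\top z\to\Theta^\top Q=(1-\delta)C .
$$
Since $DB(\hat a)/\sqrt n=z+y\Xi+o_P(1)$, letting $\delta\to0$ proves the lemma. ∎

### 6.3. From population weights to sample weights

Let $\Omega$ be admissible and $J=J(\Omega)$. Then $g-g\Omega g$ is positive definite, with inverse $g^{-1}+J$. For all $C$ and $\Xi$,
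$$
\operatorname{tr}\big(J(C+\Xi)^\top(C+\Xi)\big)=\operatorname{tr}(\Omega C^\top C)-\operatorname{tr}(\Xi g^{-1}\Xi^\top)+\big\|(\Xi+C\Omega g)(g-g\Omega g)^{-1/2}\big\|_F^2. \tag{8}
$$
To check this, reduce to $g=I$ by a congruence and diagonalize $\Omega$. Taking $\Xi=0$ shows that $J\succeq\Omega$.

In model (1), let $Q_R(a)$ be the contribution of the signal coordinates to $\tilde Q(a)$.

**Lemma 4.** *Let $\Omega$ be admissible, let $J=J(\Omega)$, and let $\tilde\Sigma$ be a bounded perturbation.*

*(i) If $\tilde\Phi(\Omega)\succeq-o(1)$ on a deterministic subspace of bounded codimension, then $\hat\Phi(J)\succeq-o_P(1)$ on that subspace.*

*(ii) For bounded deterministic tuples $u_1,\dots,u_j$, there are bounded random tuples $a_1,\dots,a_j$ such that, up to $o_P(1)$,*
$$
a_i^\top\hat\Phi(J)a_{i'}=u_i^\top\tilde\Phi(\Omega)u_{i'},\qquad \tilde Q(a_i)=(1-\mathcal S)^{-1}\tilde Q(u_i),\qquad \hat Q(a_i)=(I-g\Omega)\tilde Q(a_i)(I-\Omega g).
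$$

*(iii) In model (1), $\operatorname{tr}(J\hat Q(a))\ge\operatorname{tr}(\Omega Q_R(a))-o_P(1)$ uniformly over bounded $a$. If equality holds up to $o_P(1)$, then $\tilde Q(a)=(1-\mathcal S)^{-1}Q_R(a)+o_P(1)$.*

*Proof.* Corrections of bounded rank and norm do not affect normalized traces. For bounded $\Lambda$, define the Gaussian tuple
$$
w_\Lambda=n^{-1/2}\Phi(\Omega)^{-1}\tilde B^*(H^\top\Lambda),
$$
where the inverse is extended by zero on added coordinates. Its covariance has norm $O(1/n)$. Up to $o(1)$,
$$
\mathbb E\tilde Q(w_\Lambda)=\mathcal T(\Lambda^\top\Lambda)/\nu,\qquad n^{-1/2}\mathbb E[H\tilde B(w_\Lambda)]=\Lambda g. \tag{9}
$$

(i) Fix $\delta>0$ and let $\Phi_\delta$ be the compression of $\tilde\Phi(\Omega)+\delta I$ to the subspace. Its inverse differs from $(\Phi(\Omega)+\delta I)^{-1}$ by a matrix of bounded rank and norm. Hence $\tilde Q[\Phi_\delta^{-1}]/n\preceq g+o(1)$. For a strategy in the subspace with $\mathbb E|a|^2\le1$, completing the square gives
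$$
2\langle\Lambda,\Xi\rangle\le\mathbb E\,a^\top\Phi_\delta a+\operatorname{tr}(\Lambda g\Lambda^\top)+o(1).
$$
With $\Lambda=\Xi g^{-1}$, this reads $\operatorname{tr}(\Xi g^{-1}\Xi^\top)\le\operatorname{tr}(\Omega C^\top C)+\delta+o(1)$. Now apply (8) and Lemma 2, and let $\delta\to0$.

(ii) For one tuple $u$, choose $C$ with $C^\top C=Q:=(1-\mathcal S)^{-1}\tilde Q(u)$, and take $a=u+w_{-C\Omega}$. By (9), $\mathbb E\tilde Q(a)=Q+o(1)$ and $\Xi=-C\Omega g+o(1)$. After an $o(1)$ change in $C$ this is a diffuse strategy, so Lemma 3 gives the last two formulas. Since $\mathcal T(\Omega)=G$,
$$
\operatorname{tr}\big(J(I-g\Omega)Q(I-\Omega g)\big)=\operatorname{tr}(\Omega Q)-\operatorname{tr}(g\Omega Q\Omega)=\operatorname{tr}\big(\Omega\,(1-\mathcal S)(Q)\big)=\operatorname{tr}(\Omega\tilde Q(u)).
$$
For several tuples, concatenate their columns, use $\Omega\oplus\dots\oplus\Omega$, and apply the same calculation to each block $(i,i')$.

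(iii) Apply Lemma 2 with $Q_R$ included in $F$. Let $w$ be the nuisance part of a strategy, and put $\Lambda=\Xi g^{-1}$. The signal part contributes $o(1)$ to $\Xi$. Therefore
$$
\operatorname{tr}(\Omega C^\top C)-\operatorname{tr}(\Xi g^{-1}\Xi^\top)=\operatorname{tr}(\Omega\,\mathbb EQ_R)+\mathbb E(w-w_\Lambda)^\top\Phi(\Omega)(w-w_\Lambda)+o(1).
$$
Together with (8), this proves the inequality. Near equality forces $\mathbb E|w-w_\Lambda|^2\to0$ and $\Lambda+C\Omega\to0$. Then (9) gives $C^\top C=\mathbb EQ_R+\mathcal S(C^\top C)+o(1)$. ∎

The next lemma shows that (3) produces every weight matrix that is strictly positive on the nuisance sample.

**Lemma 5.** *Suppose that, along a subsequence, the nuisance data alone satisfy $\hat\Phi(J)\succeq\delta I$ with high probability, where $\delta>0$. Then there is a continuous path of admissible $\Omega_t$, $0\le t\le1$, with $\Omega_0$ positive diagonal and $J(\Omega_t)=(1-t)I+tJ$.*

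*Proof.* Put $J_t=(1-t)I+tJ$. After decreasing $\delta$, we have $\hat\Phi(J_t)\succeq\delta I$ for all $t$. The matrix $\Omega_0=\operatorname{diag}((1-\kappa_s/\nu)I_d)$ has level $\max_s\kappa_s$ and satisfies $J(\Omega_0)=I$. By Lemma 1(4), it suffices to show that the admissible solutions of $J(\Omega)=J_t$ lie in a compact set of admissible matrices.

For such a solution, Lemma 4(ii) gives
$$
\operatorname{tr}(\Omega R_1)\ge\delta\operatorname{tr}(1-\mathcal S)^{-1}(R_1)\ge\delta\operatorname{tr}R_1 \tag{10}
$$
for every limit point $R_1$ of $Q(u)$ along the subsequence. Summing over tuples with a single unit column shows that (10) also holds for $R_1=I$.

It follows that $\lim\lambda_{\min}(\Phi(\Omega))\ge\delta$ and $\operatorname{tr}\Omega>0$. Since $\Omega\preceq J_t$, the matrix $\Omega$ is bounded, and so are $g$ and $g^{-1}$. Taking $R_1=I$ in (10) gives $\sum_j(\alpha/\nu)^j\le\operatorname{tr}\Omega/\delta$, so $\alpha/\nu$ stays away from one. Finally, $(g-g\Omega g)^{-1}=g^{-1}+J_t$ is bounded, so $\gamma/\nu$ stays away from one. ∎

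### 6.4. Proof of Theorem 1(a) and (b)

(a) Choose $\varepsilon$ so small that $u^\top\tilde\Phi(\Omega)u=\operatorname{tr}(\Omega\tilde Q(u))$ is negative and bounded away from zero. Let $L$ bound the rank of $\tilde\Phi(\Omega)-(0\oplus\Phi(\Omega))$. Pass to a subsequence along which the lowest $L+1$ eigenvalues of $\tilde\Phi(\Omega)$ converge. Exactly $j$ of the limits are negative, for some $1\le j\le L$.

By Lemma 4(ii) and the minimax principle, with high probability $\hat\Phi(J)\preceq-cI$ on the span $\mathcal E$ of the first $j$ solutions, for some $c>0$.

Put $f=\tilde\Phi(\Omega)u$. No $j$-dimensional subspace of $f^\perp$ is uniformly negative for $\tilde\Phi(\Omega)$, since adjoining $u$ would give such a subspace of dimension $j+1$. Hence $\tilde\Phi(\Omega)\succeq-o(1)$ on a deterministic subspace $\mathcal V\subset f^\perp$, defined by orthogonality to $j-1$ vectors of $f^\perp$. By Lemma 4(i), $\hat\Phi(J)\succeq-o_P(1)$ on $\mathcal V$.

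Choose a unit vector $w\in\mathcal E$ orthogonal to those $j-1$ vectors. Its distance from $\mathcal V$ is $|f^\top w|/|f|$, and this must be bounded away from zero. But $f^\top w=\langle\Omega,\tilde B(u)^\top\tilde B(w)\rangle$ is a bounded linear combination of covariances between signal variates and variates of the first $j$ solutions. All these variates have bounded variance, which proves (a).

(b) We may assume $d\ge r$, by padding tuples with zero columns.

Consider first the nuisance alone. Given a centered strategy, remove the component of $a$ in the eigenspaces of $\operatorname{Cov}a$ with eigenvalues above $\eta$. This component is independent of the rest of $a$ and has dimension at most $1/\eta$, so its contribution to $\Xi$ is negligible. By (6), we can replace it by an independent Gaussian tuple with covariance of norm $O(1/m)$ and with $\mathbb EQ$ as close as we wish. Letting $\eta\to0$ slowly, we see that every value in $\mathcal D$, for $F=Q$, is approximated by a diffuse strategy.

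Pass to a subsequence along which $\mathcal D$ converges in Hausdorff distance. Lemmas 2 and 3 and homogeneity show that $\{\hat Q(a^\circ):\operatorname{tr}\hat Q(a^\circ)=1\}$ converges in probability to a deterministic compact convex set $\mathcal K$.

Let $J$ be strictly positive on $\mathcal K$. By Lemma 5, $J=J(\Omega)$ for an admissible $\Omega$. We claim that $\operatorname{tr}(\Omega Q_R(a))\ge0$ for all $a$. Otherwise $\operatorname{tr}(K\Omega K^\top R)<0$ for some block diagonal $K$, which we may perturb to have full row rank. Lemma 1(3) then gives $\nu^*\le\ell(\Omega)<\nu$, a contradiction.

By Lemma 4(iii), $\operatorname{tr}(J\hat Q(a))\ge-o_P(1)$ uniformly over all normalized tuples. Finitely many such $J$ cut out $\mathcal K$ to any prescribed accuracy. This proves (b). ∎

### 6.5. Proof of Theorem 1(c)

We first construct a perturbation that cannot be learned. Let $\Omega$ be admissible and $J=J(\Omega)$. Since $g^{-1}+J\succ0$, we can choose a smooth cutoff $\chi$, equal to one near $g$, whose compact support lies in $\{Q\succ0:Q^{-1}+J\succ0\}$. Draw a tuple $v$ with density proportional to
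$$
\chi(Q(v))\exp\big(-\tfrac n2v^\top\Phi(\Omega)v\big).
$$
This law is within $o(1)$ in total variation of $N(0,\Phi(\Omega)^{-1}/n)$, and $Q(v)\to g$ in probability. With $V=B(v)$, define the bounded perturbation
$$
\tilde\Sigma=\Sigma^{1/2}(I+VJV^\top)^{-1}\Sigma^{1/2}.
$$
Since $J(I+gJ)^{-1}=\Omega$,
$$
(I+VJV^\top)^{-1}=I-V\Omega V^\top+o_P(1). \tag{11}
$$

**Lemma 6.** *In this model, $b^\top v\to0$ in probability for every bounded function $b$ of the data. Moreover, there is a tuple $u$, given by a bounded linear function of $v$, such that $\tilde Q(u)$ converges in probability to a matrix $R(\Omega)\ne0$ with*
$$
0\le\frac{\operatorname{tr}(\Omega R(\Omega))}{\operatorname{tr}R(\Omega)}\le\|\Omega\|\,\frac{\nu-\alpha(\Omega)}{\nu-\gamma(\Omega)}. \tag{12}
$$

*Proof.* Write $\Phi=\Phi(\Omega)$, $\beta=\alpha(\Omega)/\nu$ and $\mathcal La=V^\top B(a)$. By (11), uniformly over bounded $a$,
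$$
a^\top\tilde\Phi(\Omega)a=a^\top\Phi a-\langle\mathcal La,\Omega(\mathcal La)\Omega\rangle+o_P(1).
$$
Concentration of quadratic forms in $v$ gives $\mathcal L\Phi^{-1}\mathcal L^*\to\mathcal T/\nu$. Relative to $\Phi$, the subtracted form therefore has asymptotically the same nonzero eigenvalues as $\mathcal S$. Thus
$$
\tilde\Phi(\Omega)\succeq(1-\beta)\Phi-o_P(1). \tag{13}
$$

Take $\Delta\succeq0$, $\Delta\ne0$, with $\mathcal S(\Delta)=\beta\Delta$, and put $u=\Phi^{-1}\Phi(\Omega\Delta\Omega)v$. Then $\mathcal Lu\to\beta\Delta\neq0$, and
$$
u^\top\tilde\Phi(\Omega)u=(1-\beta)\,u^\top\Phi u+o_P(1).
$$
The matrix $Q(u)$ converges because the third derivatives of $m^{-1}\log\det\Phi(\Omega)$ do. Hence $\tilde Q(u)$ converges as well. Now $u^\top\Phi u\le\|\Omega\||u|^2$, while (11) gives $\operatorname{tr}\tilde Q(u)\ge(1-\gamma/\nu)|u|^2-o_P(1)$. This proves (12).

By Lemma 1(4), for small $\delta>0$ there is an admissible $\Omega_1$ near $\Omega$ with $J(\Omega_1)=J-\delta I$. By (13), $\tilde\Phi(\Omega_1)\succeq0$ with high probability. Apply Lemma 4(i) conditionally on $v$. It follows that, for some $c>0$, the event $E=\{\hat\Phi(J)\succeq cI\}$ has probability tending to one.

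We may reveal the data in the coordinates in which their covariance is $(I+VJV^\top)^{-1}$. The posterior density of $v$ is then proportional to
$$
\chi(Q(v))\exp\Big(-\frac n2\big[v^\top\hat\Phi(J)v+\psi(Q(v))\big]\Big),\qquad\psi(Q)=\operatorname{tr}(\Omega Q)-\log\det(I+JQ).
$$
The choice of $J$ gives $\nabla\psi(g)=\Omega-J(I+gJ)^{-1}=0$.

Let $e=1_E\hat\Phi(J)^{-1}b$, which is a bounded function of the data. Integration by parts in $v$ gives
$$
\frac{\mathbb E[b^\top e]}n=\mathbb E\Big[(b^\top v)\,e^\top\Big(\hat\Phi(J)v+\Phi\big(\nabla\psi(Q(v))\big)v-\tfrac1n\nabla_v\log\chi(Q(v))\Big)\Big].
$$
The left side is $O(1/n)$. The first term on the right is $\mathbb E[1_E(b^\top v)^2]$. The second tends to zero, because $Q(v)\to g$ within the compact support of $\chi$. The third is $O(1/n)$, because the factor $1/\chi$ cancels against the prior density. Hence $b^\top v\to0$ in probability. ∎

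Let $\mathcal P$ be the convex cone generated by $\mathcal N$ and the matrices $R(\Omega)$, with $\Omega$ admissible of size $kr$.

*Claim: if $R$ lies in the closure of $\mathcal P$, the conclusion of (c) holds.*

Approximate $R$ by $R_0+\sum_i\theta_i^2R(\Omega_i)$, with $R_0\in\mathcal N$. Apply the construction above to the admissible matrix $\bigoplus_i\Omega_i$. Up to $o(1)$ in total variation, $v=(v_i)$ has independent Gaussian components. Put $u=u_0+\sum_i\theta_iu_i$. Here $u_i$ is the function of $v_i$ from Lemma 6, and $u_0$ is an independent centered Gaussian tuple with covariance of norm $O(1/n)$ and $Q(u_0)\to R_0$. All cross terms vanish in the limit, so (11) gives
$$
\tilde Q(u)\to R_0+\sum_i\theta_i^2R(\Omega_i).
$$

Normalize a learned feature $b^\top Z$ by $|\Sigma^{1/2}b|=1$. Its variance is then bounded away from zero. By (11), its covariances with the signal variates are
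$$
b^\top\Sigma^{1/2}B(u)-(b^\top\Sigma^{1/2}V)\,\Omega V^\top B(u)+o_P(1).
$$
These tend to zero by Lemma 6 and the independence of $u_0$. This proves the claim.

Since observations can be discarded, we may now assume $\kappa<\nu<\nu^*$. By Lemma 1(2), $\alpha(\Omega)\le\nu$ implies $\gamma(\Omega)\le\sqrt{\kappa\nu}<\nu$.

Suppose $R$ is not in the closure of $\mathcal P$. Separate $R$ from $\mathcal P$ and add a small multiple of $I$. This gives $\Omega$ and $\eta>0$ such that
$$
\operatorname{tr}(\Omega R)<0,\qquad\operatorname{tr}(\Omega R_1)\ge\eta\operatorname{tr}R_1\quad\text{for all }R_1\in\mathcal P. \tag{14}
$$
By (6), $\Omega\in\mathcal O$. Since $\nu<\nu^*$, the matrix $\Omega$ is not admissible, so $\alpha(\Omega)\ge\nu$.

The function $\alpha$ is invariant under scaling, so $\alpha(\Omega+tI)\to\max_s\kappa_s<\nu$ as $t\to\infty$. Let $t_0\ge0$ be the largest $t$ with $\alpha(\Omega+tI)=\nu$. For $t>t_0$ the matrix $\Omega+tI$ is admissible, and its ratio in (12) tends to zero as $t\downarrow t_0$. By (14), that ratio is at least $\eta$. This contradiction proves (c). ∎

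### 6.6. Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* A tuple with signal weights $x\in\mathbb R^k$ has $Q_R=R\circ xx^\top$ and $\operatorname{tr}(\Omega Q_R)=x^\top(\Omega\circ R)x\ge0$. Apply Lemma 4(ii) to the tuple with signal weights $\mu$ and no nuisance part. It shows that the minimum in weighted GCCA is at most $o_P(1)$.

By Lemma 4(iii), the minimizer has signal weights $t\mu+o_P(1)$ for a random scalar $t$, and
$$
\tilde Q(\hat a)=t^2(1-\mathcal S)^{-1}(R\circ\mu\mu^\top)+o_P(1).
$$
The normalization keeps $|t|$ away from zero, and the formula for $q$ follows.

For existence, take an admissible $\Omega$ with $\operatorname{tr}(\Omega R)<0$. By Lemma 4(i), Lemma 5 applies to $J(\Omega)+\varepsilon I$ and gives a path $\Omega_t$. We have $\Omega_0\circ R\succ0$. For small $\varepsilon$, the matrix $\Omega_1\circ R$ is not positive semidefinite, since otherwise Lemma 4(iii) for $\Omega_1$ would contradict Lemma 4(ii) for $\Omega$. So $\lambda_{\min}(\Omega_t\circ R)=0$ for some $t$.

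The matrices $\Omega$ for which $e_0$ is not a cyclic vector of $\Omega\circ R$ form an algebraic set. It is a proper subset, because $R_{0s}\ne0$ allows $\Omega\circ R$ to be an arrowhead matrix with nonzero arms and distinct diagonal entries. Perturb $\Omega_t$ off this set, and subtract a small multiple of $I$ to restore $\lambda_{\min}(\Omega\circ R)=0$. The result is admissible. By cyclicity, the kernel is one-dimensional and $\mu_0\ne0$. ∎

*Proof of Corollary 1.* For $\tau<c\le1$, put $\Omega_c=(1+Sc)I-\mathbf 1\mathbf 1^\top$. The eigenvalues of $\Phi(\Omega_c)$ are $S(c-\tau)$ and $Sc+\tau$, so $\Omega_c\in\mathcal O$. Also $\operatorname{tr}(\Omega_cR)=kS(c-\sigma)$.

Let $\Pi=\mathbf 1\mathbf 1^\top/k$, and represent an exchangeable matrix $\Delta$ by the vector $(\operatorname{tr}\Delta\Pi,\ \operatorname{tr}\Delta(I-\Pi))^\top$. Entrywise multiplication by the nuisance correlation matrix acts as $\mathsf P$. Hence $\Delta\mapsto\mathcal T(\Omega_c\Delta\Omega_c)$ acts as $\mathsf M(c)$, the matrix $\mathsf M$ with $c$ in place of $\sigma$. The iterates at $I$ are exchangeable, so $\alpha(\Omega_c)$ is the spectral radius of $\mathsf M(c)$. Write $\nu_S=\alpha(\Omega_\sigma)$.

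The identity $\mathcal T(\Omega_c)=G$ gives
$$
\mathcal T(\Omega_c(I-\Pi)\Omega_c)=(1+Sc)\big[G+S(1-c)\mathcal T(\Pi)\big],
$$
and so $\mathsf M(c)_{22}\ge\gamma(\Omega_c)$. For $c<1$, all entries of $\mathsf M(c)$ are positive, and $G\Omega_c$ has trace $k$ and one negative eigenvalue. Therefore
$$
\alpha(\Omega_c)>\gamma(\Omega_c)>1+1/S.
$$
A direct calculation gives $\alpha(\Omega_1)=1+1/S$. Letting $c\uparrow\sigma$ in (2) shows that $\nu^*\le\nu_S$.

Let $1+1/S<\nu<\nu_S$, and let $c_0\in(\sigma,1)$ be the largest $c$ with $\alpha(\Omega_c)=\nu$. For $c>c_0$, the matrix $\Omega_c$ is admissible and $R(\Omega_c)$ can be chosen exchangeable. By (12), as $c\downarrow c_0$ its normalization tends to the correlation matrix with off-diagonal entries $c_0$. The matrix $R$ is a convex combination of that matrix and $I$, so it lies in the closure of $\mathcal P$.

By the claim in Section 6.5, the conclusion of Theorem 1(c) holds at $\nu$, and hence at every smaller level. It is incompatible with Theorem 1(a), so $\nu^*=\nu_S$.

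Now let $\hat a$ maximize the sum of correlations, with unit sample variances. For admissible $\Omega_c$ with $c<1$, the matrix $J(\Omega_c)$ is exchangeable with negative off-diagonal entries. So $\hat a$ minimizes $\operatorname{tr}(J(\Omega_c)\hat Q)$ under the same constraints. Lemma 4(ii), applied to the signal tuple and rescaled, gives
$$
\operatorname{tr}(J(\Omega_c)\hat Q(\hat a))\le\frac{k^2S(c-\sigma)}{T_c}+o_P(1),\qquad T_c=\operatorname{tr}\big[(I-g\Omega_c)\,(1-\mathcal S)^{-1}(R)\,(I-\Omega_cg)\big].
$$

If $\nu>\nu^*$, take $c=\sigma$. The argument for Theorem 2 applies with $\mu=\mathbf 1$ and gives the stated $q$.

If $1+1/S<\nu<\nu^*$, take $c\in(c_0,1)$. Since $\Omega_c\circ R\succeq S(c-\sigma)I$, Lemma 4(iii) shows that the signal weights $x$ of $\hat a$ satisfy $|x|^2\le k^2/T_c+o_P(1)$. As $c\downarrow c_0$, the spectral radius of $\mathcal S$ tends to one while $I-g\Omega_c$ stays uniformly invertible. Because $R\succ0$, we get $T_c\to\infty$, and hence $x\to0$.

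Monotonicity in $S$ follows from Lemma 1(3). As $S\to\infty$, the matrix $\mathsf M$ converges to a triangular matrix with diagonal entries $\tau^2(1-\sigma)^2/(\sigma-\tau)^2$ and $1$. This proves (4). ∎

### 6.7. Comments

The two halves of Theorem 1 match because the same matrix $J(\Omega)$ appears in both. As a weight matrix it exposes every signal with $\operatorname{tr}(\Omega R)<0$. As a perturbation of the precision matrix it hides a signal that approaches the hyperplane $\operatorname{tr}(\Omega R)=0$ when $\alpha(\Omega)$ approaches $\nu$.

The hypothesis $\kappa<\nu^*$ is used only to keep $\gamma$ below $\nu$ along the path in Section 6.5, which keeps $I+VJV^\top$ uniformly positive definite and bounded. Exchangeability gives the same guarantee. For general nuisance with $\nu^*\le\kappa$, parts (a) and (b) still give the exact level for GCCA criteria, and we leave open whether another method can go below it.

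## References

[1] J. R. Kettenring. Canonical analysis of several sets of variables. *Biometrika* 58, 1971.

[2] C. Shen, M. Sun, M. Tang and C. E. Priebe. Generalized canonical correlation analysis for classification. *J. Multivariate Anal.* 130, 2014. arXiv:1304.7981.

[3] Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47, 2019.

[4] A. Bykhovskaya and V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.

[5] Z. Hou, X. Zhang, Z. Bai and J. Hu. Spiked eigenvalues of noncentral Fisher matrix with applications. *Bernoulli* 29, 2023.

[6] H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

[7] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

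[8] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023. Theorem numbering as in arXiv:2108.06312.

[9] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

[10] E. Parmaksiz and R. van Handel. Computing extreme singular values of free operators. arXiv:2510.23987.

[11] A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.

[12] A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[13] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[14] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.* 102, 2009.

[15] A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
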